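# Zeroth-Order Finite-Sum Optimisation with Unpaired and Unlabelled Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic two-point oracle subtracts two values of the same component of a finite sum. A method that keeps old function values in memory loses this pairing when the sample changes. We ask what stored values are worth if every query returns the exact value of a fresh random component, without its index.

We consider strongly convex averages of $n$ smooth functions in dimension $d$, with fixed condition number, bounded gradient variance and a starting point within the noise scale of the minimiser. Let $n$ be large and let the normalised accuracy $\eta$ lie between $1/n$ and a small constant. For components with Lipschitz Hessians and $d\le n^{1/7}$, we prove that the optimal number of queries is
$$\Theta\Big(\frac d\eta+\frac{n\log(1/\eta)}{\log n}\Big).$$
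Without the Hessian assumption, and for $d\le n^{9/10}$, our bounds differ by at most a factor $\log(1/\eta)$. These results put no restriction on the variance of the function values. If that variance is bounded by a suitable constant, $\Omega(n)$ queries remain necessary when $d\ge n^{1/3}$ and $\eta\le n^{-b}$, for any fixed $b>1/3$.

**Keywords:** zeroth-order optimisation, finite sums, one-point feedback, variance reduction, estimating the unseen

## Introduction

Zeroth-order methods estimate a gradient from differences of function values. For a finite sum $f=\frac1n\sum_i f_i$, both values are usually computed on the same $f_i$. Its level then cancels, and $\mathcal O(d/\eta)$ evaluations give accuracy $\eta$ in the smooth and strongly convex setting. Ajalloeian (2019) analyses this oracle and proposes several ways to reuse past work. One of them, in his Section 3.3, keeps a population of old evaluations and compares them with a fresh one. The update is written for $f$ itself, and it does poorly in his stochastic experiments with small batches. If the sample changes between iterations, an old and a new value need not belong to the same component.

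This suggests a question. *If we can neither repeat a sample nor see which sample we received, can stored values replace the second evaluation?*

They can, and we determine the price. A value acts as a fingerprint: when two nearby queries hit the same component, we can recognise this and form a finite difference. But a component that occurs several times in the sum is recognised more often than one that occurs once. Removing this bias is a problem of estimating the unseen. As a result, a fixed small accuracy costs $\Theta(n/\log n)$ queries for $d\le n^{9/10}$, although $\mathcal O(\sqrt{nd})$ would suffice with visible indices. The two-point rate returns once $d/\eta\ge n\log(1/\eta)$.

The paper is organised as follows. Chapter 1 gives the model and the main theorem. Chapter 2 reviews related work, builds gradient and Hessian oracles from stored values, and proves the upper bounds. Chapter 3 proves the lower bounds, which apply to all adaptive randomised algorithms. Appendix A contains the analytic lemmas.

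# Chapter 1. Finite sums with hidden samples

Section 1.1 introduces the function classes and the oracle. Section 1.2 states our result.

## 1.1 Notations and definitions

We minimise
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d, \tag{1.1}$$
with minimiser $x^*$ and minimum $f^*$. The components need not be distinct.

**Assumption 1.** *Each $\nabla f_i$ is $\kappa$-Lipschitz, $f$ is $1$-strongly convex, $\|x^*\|\le1$, and*
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le1\quad\text{for all }x.$$

**Assumption 2.** *Each $\nabla^2f_i$ is $\rho$-Lipschitz in operator norm.*

A problem with strong convexity $\alpha$, gradient variance $\sigma^2$ and $\|x^*\|\le\sigma/\alpha$ reduces to Assumption 1 by rescaling. Accuracy $\eta$ then means an error of $\eta\sigma^2/\alpha$. As in Ajalloeian (2019), the assumptions do not restrict the variance of the values,
$$V^2=\sup_x\frac1n\sum_i\big(f_i(x)-f(x)\big)^2 .$$

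**Definition 1.** *(Hidden-sample oracle) At time $t$ the algorithm chooses $x_t\in\mathbb R^d$ and receives only the real number $f_{I_t}(x_t)$. The index $I_t$ is uniform on $\{1,\dots,n\}$ and independent of the past.*

**Definition 2.** *(Query complexity) For a class of instances, $T^*(\eta)$ is the least $T$ such that some algorithm with at most $T$ queries returns, on every instance, a point $\hat x$ with $\mathbb P(f(\hat x)-f^*\le\eta)\ge9/10$.*

Algorithms know $n,d,\kappa,\rho$. We fix $\kappa\ge2$ and $\rho\ge1$. Unless stated otherwise, constants depend only on these two numbers, and $c,C$ may change from line to line. We write $\mathrm{Poi}(\lambda;j)=e^{-\lambda}\lambda^j/j!$.

## 1.2 Query complexity

**Theorem 1.** *There are constants $n_0$ and $\eta_0>0$ such that the following hold for $n\ge n_0$ and $1/n\le\eta\le\eta_0$.*

*(a) Under Assumption 1, $T^*(\eta)\le C\big(d/\eta+n\log(1/\eta)\big)$. If $d\le n^{9/10}$, then*
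$$T^*(\eta)\le C\Big(\frac d\eta+\frac{n\log^2(1/\eta)}{\log n}\Big).$$

*(b) Under Assumptions 1 and 2, if $d\le n^{1/7}$, then*
$$T^*(\eta)\le C\Big(\frac d\eta+\frac{n\log(1/\eta)}{\log n}\Big).$$

*(c) Under Assumptions 1 and 2, for every $d$,*
$$T^*(\eta)\ge c\Big(\frac d\eta+\frac{n\log(1/\eta)}{\log n}\Big).$$

*(d) Add to Assumptions 1 and 2 the restriction $V\le V_0$, where $V_0$ is a suitable absolute constant. For every $b>1/3$ there is $c_b>0$ such that $T^*(\eta)\ge c_bn$ whenever $d\ge n^{1/3}$, $\eta\le n^{-b}$ and $n$ is large in terms of $b$.*

Parts (a) and (b) are proved in Section 2.5, and parts (c) and (d) in Section 3.3.

# Chapter 2. Zeroth-order algorithms with stored function values

After reviewing earlier work, we show in Section 2.2 how to recognise a component from its value. Sections 2.3 and 2.4 introduce two oracles and bound their errors. Section 2.5 uses them for optimisation.

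## 2.1 Related work

Agarwal et al. (2010) and Duchi et al. (2015) established the benefit of evaluating one sample twice. With a single noisy evaluation per sample, the setting of Flaxman et al. (2005), smooth strongly convex optimisation needs order $d^2/\eta^2$ queries (Shamir (2013); Akhavan et al. (2020)). Zhang et al. (2022) subtract the previous evaluation to reduce the variance. These one-point results assume control of the noise in the values and do not use the finiteness of the sum. Theorem 1(a) improves on $d^2/\eta^2$ whenever $n\log(1/\eta)\ll d^2/\eta^2$, with no bound on $V$.

Zeroth-order methods for finite sums, such as those of Liu et al. (2018) and Zhang and Tang (2026), evaluate an identified component at several points. The closest work on hidden indices is Arjevani (2017) and Arjevani et al. (2020). They show that exploiting the finite sum for linear convergence costs about $n^2$ samples. Their oracles return gradients or whole components, and the algorithm of Arjevani et al. (2020) counts repeated answers. In our model even a single gradient has to be recovered from repetitions.

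The scale $n/\log n$ is known from estimating the unseen (Valiant and Valiant (2011)). Wu and Yang (2018) show that counting the colours among $n$ balls to error $\epsilon n$ takes $\Theta(n\log(1/\epsilon)/\log n)$ draws, for $n^{-1/2+\delta}\le\epsilon\le c$. We borrow several tools from this literature. Lemma 10 follows the duality method of Polyanskiy and Wu (2019). Its complex-analytic step, and the type of test function in Lemma 11, come from population recovery (Moitra and Saks (2013); Polyanskiy et al. (2017)). What we add is the connection with optimisation: oracles for derivatives, an algorithm whose total cost has the order of one such estimation, and lower bounds against adaptive queries.

## 2.2 Recognising a component from its value

Fix $x$ with $\|x\|\le1$ and a small $\nu>0$. Draw independently

- a centre $z$, uniform in $x+[0,\nu]^d$;
- a smoothing parameter $\mu$, uniform among $\mu_j=\nu^{20^j}$, $1\le j\le\lceil n/\nu\rceil$.

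For small $\nu$ we have $\|z\|\le2$, so
$$\frac1n\sum_i\|\nabla f_i(z)\|^2\le G^2:=1+9\kappa^2 .$$
The notation $\mathcal O_*$ allows constants that depend on $n,d,\kappa,\rho$ and the batch size $S$ below, but not on $\nu$, $x$ or the instance.

Sort the numbers $f_i(z)$ and cut the list at every gap larger than $\mu^{10}$. We call the resulting sets of indices *clusters*. Two observed values *match* if they differ by less than $\sqrt\mu/2$.

**Lemma 2.** *Under Assumption 1, with probability $1-\mathcal O_*(\nu)$, the following hold for all $y,y'$ within distance $2\sqrt d\,\mu$ of $z$.*

1. *$f_i(y)$ and $f_{i'}(y')$ match exactly when $i,i'$ are in the same cluster.*
2. *Within a cluster, $|f_i(z)-f_{i'}(z)|\le\mu^9$.*
3. *If Assumption 2 also holds, then $|f_i(y)-f_{i'}(y)|=\mathcal O_*(\mu^3)$ within a cluster.*

*Proof.* The intervals $(\mu_j^{10},\sqrt{\mu_j}]$ are disjoint, and there are $n-1$ gaps. Given $z$, with probability at least $1-\nu$ no gap lies in the chosen interval. Different clusters are then more than $\sqrt\mu$ apart, and each has diameter at most $n\mu^{10}\le\mu^9$. Moving from $z$ to $y$ changes a value by $\mathcal O_*(\mu)$. This proves the first two claims for small $\nu$.

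For the third, fix $\mu$. Apply Lemma 9 to each $f_i-f_{i'}$ with $\lambda=\mu^3$, and to each of its first partial derivatives with $\lambda=\mu$. Outside an event of probability $\mathcal O_*(\nu)$, a difference of size at most $\mu^9$ at $z$ has first partial derivatives at most $\mu^3$ and second partial derivatives at most $\mu$ in absolute value. Taylor's formula finishes the proof. ∎

## 2.3 Gradient oracle with memory

Let $p_C=|C|/n$ be the mass of cluster $C$. If we query $z$ a Poisson number of times, with mean $S$, then the numbers $K_C$ of values from the clusters are independent Poisson variables with means $Sp_C$. A fresh value from $C$ has a stored partner only if $K_C\ge1$. We compensate with a weight depending on $K_C$.

For $\delta\in(0,1]$ put
$$w=\min\Big\{1,\frac S{2\pi n}\Big\},\qquad B=\delta^{(w-1)/2}.$$
Lemma 10, with $\tau=S/n$, gives a function $h$, independent of the instance, such that
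$$h(0)=0,\quad |h|\le2B,\quad |\mathbb Eh(K_C)-1|\le2\delta^{w/2},\quad \operatorname{Var}h(K_C)\le\frac{B^2}{Sp_C}. \tag{2.1}$$

**Algorithm 1** (Gradient oracle with memory). The input is $x$ and an integer $S\ge d$. Use $\delta=d/S$.

1. Draw $z,\mu$ and $N\sim\mathrm{Poi}(S)$. If $N>2S$, return $0$.
2. Query $z$ exactly $N$ times and store the values.
3. For $t=1,\dots,S$, draw $u_t$ uniformly on the sphere of radius $\sqrt d$ and query $z+\mu u_t$. Let $y_t$ be the answer, $k_t$ the number of stored values matching it, and $b_t$ any one of them.
4. Return the projection, onto the ball of radius $G$, of
$$\frac1S\sum_{t:\,k_t\ge1}h(k_t)\,\frac{y_t-b_t}{\mu}\,u_t. \tag{2.2}$$

**Lemma 3.** *Under Assumption 1, $\nu$ can be chosen independently of the instance so that Algorithm 1 uses at most $3S$ queries and returns $\hat g$ with*
$$\mathbb E\|\hat g-\nabla f(x)\|^2\le C(d/S)^w .$$

*Proof.* First ignore the cutoff on $N$. On the event of Lemma 2, the vector (2.2) is within $\mathcal O_*(\nu)$ of
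$$g^\circ=\frac1S\sum_t h(K_{C(t)})\,\langle\nabla f_{I_t}(z),u_t\rangle u_t,$$
where $C(t)$ is the cluster of $I_t$. Fix $z,\mu$, and let $g_C$ and $G_C^2$ be the averages of $\nabla f_i(z)$ and $\|\nabla f_i(z)\|^2$ over $C$. Given the stored batch, the summands are independent with mean $\sum_Cp_Ch(K_C)g_C$. Since $\mathbb E\|\langle g,u\rangle u\|^2=d\|g\|^2$,
$$
\begin{aligned}
\mathbb E\|g^\circ-\nabla f(z)\|^2\le{}&\Big\|\sum_Cp_C\big(\mathbb Eh(K_C)-1\big)g_C\Big\|^2+\sum_Cp_C^2G_C^2\operatorname{Var}h(K_C)\\
&+\frac dS\sum_Cp_CG_C^2\,\mathbb Eh(K_C)^2 .
\end{aligned}\tag{2.3}
$$
By (2.1) this is at most $G^2(4\delta^w+B^2/S+4dB^2/S)\le9G^2\delta^w$.

The projection does not increase the error and keeps it below $2G$. By Chebyshev's inequality the cutoff has probability at most $1/S\le\delta^w$. The failure of Lemma 2 and the replacement of $z$ by $x$ contribute $\mathcal O_*(\nu)$, which is below $\delta^w$ for small $\nu$. ∎

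## 2.4 Hessian oracle with memory

Each new iterate needs a new stored batch, so gradient descent pays for $\log(1/\eta)$ batches. To avoid this, we estimate the Hessian from triples of matching values.

Let $\mathcal U=\{e_a+e_b:1\le a\le b\le d\}$ and $M=|\mathcal U|\le d^2$. A symmetric matrix $H$ is determined by the numbers $q_u=u^\top Hu$, $u\in\mathcal U$, through
$$H_{aa}=\tfrac14q_{2e_a},\qquad H_{ab}=\tfrac12(q_{e_a+e_b}-H_{aa}-H_{bb})\quad(a\ne b). \tag{2.4}$$

**Algorithm 2** (Hessian oracle with memory). The input is $x$ and an integer $S\ge d^6$. Use $\delta=(d^6/S)^{1/2}$.

1. Draw $z,\mu$ and independent $N,N'\sim\mathrm{Poi}(S)$. If either exceeds $2S$, return $0$.
2. Store $N$ values at $z$. Store $N'$ values at points $z+\mu u$, with a fresh uniform $u\in\mathcal U$ each time.
3. For each $u$, query $z-\mu u$ exactly $\lfloor S/M\rfloor$ times. For an answer $y$, let $k,k'$ count its matches in the two batches, and let $k'_u$ count those in the second batch with direction $u$. If $k=0$ or $k'_u=0$, record $0$. Otherwise pick matches $y^0$ at $z$ and $y^+$ at $z+\mu u$, and record
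$$h(k)h(k')\frac{Mk'_u}{k'}\cdot\frac{y+y^+-2y^0}{\mu^2}.$$
4. Average the records for each $u$ and apply (2.4). Return the matrix with its eigenvalues clipped to $[-\kappa,\kappa]$.

**Lemma 4.** *Under Assumptions 1 and 2, $\nu$ can be chosen independently of the instance so that Algorithm 2 uses at most $5S$ queries and returns $\hat H$ with*
$$\mathbb E\|\hat H-\nabla^2f(x)\|_{\rm op}^2\le C(d^6/S)^{w/2}.$$

*Proof.* On the event of Lemma 2, the second difference attached to an answer from $f_i$ equals $u^\top\nabla^2f_i(z)u+\mathcal O_*(\nu)$. Let $H^\circ$ be the matrix obtained with these exact quadratic forms, true clusters, no cutoff and no clipping. Fix $z,\mu$. For each $u$, the cluster weights
$$W_C=h(K_C)h(K'_C)\,MK'_{C,u}/K'_C,$$
taken to be zero when $K'_C=0$, are independent.

Given $K'_C\ge1$, the factor $MK'_{C,u}/K'_C$ has mean $1$ and variance at most $M/K'_C$. Hence $\mathbb EW_C=(\mathbb Eh(K_C))^2$, which does not depend on $u$ and is within $8\delta^{w/2}$ of $1$. Thus $\mathbb EH^\circ$ is a reweighted average of the component Hessians, and
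$$\|\mathbb EH^\circ-\nabla^2f(z)\|_{\rm op}\le8\kappa\delta^{w/2}.$$

A Poisson variable $K$ with mean $\lambda$ satisfies $\mathbb E[K^{-1};K\ge1]\le2\,\mathbb E(K+1)^{-1}\le2/\lambda$. With (2.1), this gives
$$\mathbb EW_C^2\le32B^4M,\qquad \operatorname{Var}W_C\le\frac{8B^4+32B^4M}{Sp_C}.$$
The quadratic forms are bounded by $4\kappa$. Splitting the variance as in (2.3), each average in step 4 has variance at most $CB^4M^2/S$. By (2.4),
$$\mathbb E\|H^\circ-\mathbb EH^\circ\|_F^2\le CB^4d^6/S=C\delta^{2w}.$$
Clipping at most doubles the operator-norm error and keeps it below $2\kappa$. The cutoff has probability at most $2/S\le2\delta^w$, and the remaining errors are $\mathcal O_*(\nu)$. ∎

**Corollary 5.** *Let $n$ be large and $a\ge1$. Root mean squared error $e^{-a}$ can be obtained with the following numbers of queries.*

1. *For the gradient, under Assumption 1: $C(de^{2a}+n)$, and also $C(de^{2a}+na/\log n)$ if $d\le n^{9/10}$.*
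2. *For the Hessian, under Assumptions 1 and 2: $Cna/\log n$, if $d\le n^{1/7}$ and $a\le(\log n)/40$.*

*Proof.* The first bound follows from Lemma 3 with $S=\lceil\max\{2\pi n,Cde^{2a}\}\rceil$. For the others take $S=\lceil C_1na/\log n\rceil$ with a large constant $C_1$. Then $d/S\le n^{-1/20}$ and $d^6/S\le n^{-1/8}$ in the respective cases.

If $S\le2\pi n$, both mean squared errors are at most $C\exp(-C_1a/(40\pi))\le e^{-2a}$. If $S>2\pi n$, then $a\ge c\log n$, so the first gradient bound implies the second. In that case the Hessian has mean squared error at most $Cn^{-1/16}\le n^{-1/20}\le e^{-2a}$. ∎

## 2.5 Proof of the upper bounds

Let $\Pi$ denote projection onto the unit ball. Every oracle call uses fresh randomness.

*Proof of Theorem 1(a).* Put $q=1-1/(2\kappa)$. Starting from $x_0=0$, run
$$x_{k+1}=\Pi(x_k-\hat g_k/\kappa),$$
where $\hat g_k$ has root mean squared error at most $q^k/4$. An exact gradient step contracts the distance to $x^*$ by $1-1/\kappa$. By Minkowski's inequality, $D_k=(\mathbb E\|x_k-x^*\|^2)^{1/2}$ satisfies
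$$D_{k+1}\le(1-1/\kappa)D_k+q^k/(4\kappa).$$
Hence $D_k\le q^k$. Stop at the first $K$ with $\kappa q^{2K}/2\le\eta/10$ and apply Markov's inequality. We have $K=\mathcal O(\log(1/\eta))$. Summing Corollary 5 with $a=\log(4q^{-k})$ gives both bounds, because the terms $de^{2a}$ form a geometric series. ∎

*Proof of Theorem 1(b).* The preceding iteration reaches distance $r_0=1/(9\rho^2)$ from $x^*$ with probability $0.99$, using $\mathcal O(d+n/\log n)$ queries. Call this point $x_0$ and put $r_*=\sqrt{2\eta/\kappa}$. If $r_*\ge r_0$ we are done. Otherwise define
$$r_{k+1}=\max\{r_k^{3/2},\,n^{-1/100}r_k,\,r_*\},\qquad s_k=r_{k+1}/r_k,$$
and let $K$ be the first index with $r_K=r_*$.

Apart from the last step, $\log(1/r_k)$ grows by a factor $3/2$ until $r_k\le n^{-1/50}$. After that only $\mathcal O(1)$ steps remain, since $\eta\ge1/n$. Therefore
$$K=\mathcal O(\log\log(1/\eta)),\qquad\sum_{k\le K}\log(1/r_k)=\mathcal O(\log(1/\eta)). \tag{2.5}$$

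Put $\ell_k=2^{k-K}/100$. At $x_k$, estimate the gradient and the Hessian with root mean squared errors $\ell_kr_{k+1}$ and $\ell_ks_k$. Update
$$x_{k+1}=\Pi(x_k-\hat H_k^{-1}\hat g_k),$$
keeping $x_k$ if $\hat H_k$ is singular. With probability at least $1-72\sum_k\ell_k^2\ge0.99$, all actual errors are at most $r_{k+1}/6$ and $s_k/6$, respectively. On this event $\|\hat H_k^{-1}\|_{\rm op}\le2$. If $\|x_k-x^*\|\le r_k$, then
$$\|x_{k+1}-x^*\|\le2\|\hat H_k(x_k-x^*)-\hat g_k\|\le2\Big(\frac{s_kr_k}6+\frac{\rho r_k^2}2+\frac{r_{k+1}}6\Big)\le r_{k+1},$$
where we used $\rho r_k\le\sqrt{r_k}/3\le s_k/3$. Thus $f(x_K)-f^*\le\kappa r_*^2/2=\eta$.

It remains to count queries. The Hessian calls have $a\le(\log n)/100+\mathcal O(K)\le(\log n)/40$, so Corollary 5 applies. By (2.5), the sum of $a$ over all calls is $\mathcal O(\log(1/\eta)+K^2)=\mathcal O(\log(1/\eta))$. Finally $s_k\le1/3$ except possibly at the last step, so $\sum_kd/(\ell_kr_{k+1})^2=\mathcal O(d/\eta)$. ∎

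**Remark 6.** *For comparison, suppose that indices were visible. We could then match by index and use $h(k)=\mathbf 1\{k\ge1\}/(1-e^{-S/n})$. The bias in (2.3) would vanish, leaving $\mathcal O(d/S+nd/S^2)$. Gradient descent would need only $\mathcal O(d/\eta+\sqrt{nd/\eta})$ queries, as the birthday paradox suggests.*

# Chapter 3. Lower bounds

Section 3.1 shows that the cost of the unknown multiplicities cannot be avoided. Section 3.2 treats the dimension, and Section 3.3 combines the two bounds.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Put $\phi(x)=\chi(\|x\|^2/4)x$. Then $\phi(x)=x$ for $\|x\|\le2$, and $\|\phi\|\le4$. For a unit vector $a$, the first three derivatives of $\langle a,\phi\rangle$ have operator norms at most an absolute constant $C_0\ge1$. Put $g=1/(2C_0)$. If all $\|a_i\|\le g$, then
$$f_i(x)=\tfrac34\|x\|^2+\langle a_i,\phi(x)\rangle+\xi_i \tag{3.1}$$
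satisfies Assumptions 1 and 2 for any constants $\xi_i$. The minimiser is $x^*=-\frac23\bar a$, where $\bar a=\frac1n\sum_ia_i$.

## 3.1 The cost of a hidden index

**Theorem 7.** *Let $n$ be large, $1\le T\le n/32$, and let $D$ be an integer with $1\le D\le\min\{d,\sqrt n\}$. For every algorithm with $T$ queries there is an instance satisfying Assumptions 1 and 2, with $V^2\le C\max\{1,T/D^3\}$, on which*
$$\mathbb P\big(f(\hat x)-f^*\ge c\,n^{-8T/n}/D\big)>1/10 .$$
*Here $c,C$ are absolute constants.*

The slope of a component will depend on its multiplicity. The dependence is chosen to move the minimiser while being almost invisible among the components that are drawn more than once.

*Proof.* **The random instance.** Put $\tau=T/n$. Take $(a_m)$ and $\gamma$ from Lemma 11 with $\beta=2\tau\log n$, so that $\gamma\ge n^{-4\tau}/96\ge n^{-1/8}/96$. Let
$$W=\sum_{m\ge1}\frac{|a_m|}m\in[\gamma,1],\qquad k=\Big\lfloor\frac{nW}{100}\Big\rfloor\ge\frac{nW}{200}.$$
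For each *type* $l=1,\dots,k$, draw independently

- a multiplicity $m_l$ with $\mathbb P(m_l=m)=|a_m|/(mW)$;
- a coordinate $J_l$, uniform on $\{1,\dots,D\}$;
- an offset $\xi_l\sim\mathcal N(0,v^2)$, where $v^2=C_2\max\{1,T/D^3\}$ and $C_2\ge16$ is large.

Set $s_l=\operatorname{sgn}a_{m_l}$. Then
$$\mathbb Em_l\le\mathbb Em_l^2\le1/W,\qquad\mathbb E[m_ls_l]=\gamma/W. \tag{3.2}$$
For $\theta\in\{-1,1\}^D$, the instance contains $m_l$ copies of
$$\tfrac34\|x\|^2+g\,\theta_{J_l}s_l\,\phi_{J_l}(x)+\xi_l .$$
The remaining components have type $0$ and equal $\frac34\|x\|^2$. If $\sum_lm_l>n$, we call the draw invalid and give all components type $0$. The mean and the variance of $\sum_lm_l$ are at most $n/100$, so
$$\mathbb P\Big(\sum_lm_l>n/2\Big)\le\frac1{20n}. \tag{3.3}$$

We give the algorithm, in advance, a record $Z$ consisting of

- the sequence of types of all $T$ samples;
- the sign $s_l$ of every type $l\ge1$ that is drawn exactly once;
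- the triple $(J_l,\theta_{J_l}s_l,\xi_l)$ of every type $l\ge1$ that is drawn at least twice.

For an invalid draw, $Z$ is a fixed symbol.

**The record says little about $\theta$.** We claim that its laws under any two values of $\theta$ are within $0.06$ in total variation. Give each type its own copy of $\theta$ and change these copies one at a time.

Consider type $l$. Condition on $J_l,\xi_l$ and all variables of the other types, and suppose that $n_l=n-\sum_{l'\ne l}m_{l'}\ge n/2$. Generate the samples in two stages. The first stage decides which samples have a type outside $\{0,l\}$, and which type. It does not involve $m_l$, and we condition on it too. Let $T_l$ samples remain. If $m_l\le n_l$, the number $N_l$ of them that have type $l$ is $\mathrm{Bin}(T_l,m_l/n_l)$, and their positions are uniform given $N_l$.

Changing the copy of $\theta$ can only flip the recorded sign of type $l$, and only if $N_l\ge2$. The conditional total variation distance is therefore at most
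$$\sum_{j\ge2}\big|\mathbb E[s_l\mathbf 1\{m_l\le n_l,\ N_l=j\}]\big| .$$
Put $t=T_l/n_l\le2\tau$, and assume $t>0$, since otherwise the sum is zero. By Lemma 12, replacing the binomial probabilities by $\mathrm{Poi}(tm_l;j)$ costs at most $2\mathbb Em_l/n_l$. This also covers $m_l>n_l$, where the added mass is at most $1$. By Lemma 11 and (3.2), the sum is at most
$$\frac{te^{-\beta/t}}W+\frac4{nW}\le\frac5{nW}.$$
Adding (3.3) and summing over the $k$ types proves the claim.

**The remaining answers say little about $\theta$.** Given $Z$, the answers from type $0$ and from repeated types are known functions of the query. For a type drawn once, $J_l$ and $\xi_l$ keep their original independent laws. After subtracting $\frac34\|x\|^2$ and dividing by $v$, its answer at $x$ has density
$$p_\theta(y)=\frac1D\sum_{j=1}^D\varphi(y-\theta_jb_j),\qquad b_j=\frac{g\,s_l\,\phi_j(x)}v,$$
where $\varphi$ is the standard normal density and $\sum_jb_j^2\le16/v^2\le1$. Let $\theta^{j}$ be $\theta$ with coordinate $j$ flipped. Then
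$$p_{\theta^j}(y)\ge\varphi(y)e^{-|y|-1/2},\qquad|p_\theta(y)-p_{\theta^j}(y)|\le\frac{2|b_j|}D\,|y|e^{|y|}\varphi(y).$$
Hence $\mathrm{KL}(p_\theta\|p_{\theta^j})\le\chi^2(p_\theta\|p_{\theta^j})\le Cb_j^2/D^2$.

Let $Q_\theta$ be the experiment that draws $Z$ from its law under $(1,\dots,1)$ and then generates the answers using $\theta$. It is within $0.06$ of the true experiment. The chain rule, which allows adaptive queries, gives
$$\frac1D\sum_j\mathrm{KL}(Q_\theta\|Q_{\theta^j})\le\frac{CT}{v^2D^3}.$$
For large $C_2$, Pinsker's inequality makes the average total variation distance at most $0.04$. Now let $\theta$ be uniform. By Assouad's argument, as used in Shamir (2013), any guess of $\theta$ is wrong in an expected fraction at least $(1-0.04)/2=0.48$ of the coordinates under $Q_\theta$. In the true experiment this fraction is at least $0.42$.

**A good point would reveal $\theta$.** For a valid draw and $j\le D$,
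$$x^*_j=-\tfrac23g\,\theta_jX_j,\qquad X_j=\frac1n\sum_lm_ls_l\mathbf 1\{J_l=j\}.$$
By (3.2), $\mathbb EX_j\ge\gamma/(200D)$ and $\operatorname{Var}X_j\le1/(100nD)$. Thus
$$\mathbb P\big(X_j<\gamma/(400D)\big)\le1600D/(n\gamma^2)\le0.01$$
for large $n$. Guess $\theta_j$ by the sign of $-\hat x_j$. It follows that the expected fraction of $j\le D$ with $|\hat x_j-x_j^*|\ge g\gamma/(600D)$ is at least $0.4$. With probability at least $1/3$ this fraction is at least $0.1$, and then
$$f(\hat x)-f^*\ge\tfrac12\|\hat x-x^*\|^2\ge c\gamma^2/D .$$
Finally $V^2\le32+\frac2n\sum_lm_l\xi_l^2$, which is at most $32+2v^2$ with probability $0.99$ by Markov's inequality. Some instance with this bound on $V$ therefore has failure probability above $1/10$. ∎

## 3.2 The cost of the dimension

The next bound is the finite-sum form of the familiar two-point lower bound (Duchi et al. (2015)). We include a proof because components can recur.

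**Theorem 8.** *Let $n\ge3200$ and $T\le nd/3200$. For every algorithm with $T$ queries there is an instance satisfying Assumptions 1 and 2 on which*
$$\mathbb P\big(f(\hat x)-f^*\ge c\,d/(d+T)\big)>1/10 .$$

*Proof.* In (3.1) take $\xi_i=0$ and replace $\phi(x)$ by $\sqrt n\,\phi(x/\sqrt n)$. The assumptions and the formula for $x^*$ now hold whenever $\frac1n\sum_i\|a_i\|^2\le g^2$. Let $a_i=\theta+\zeta_i$, where $\theta,\zeta_1,\dots,\zeta_n$ are independent $\mathcal N(0,s^2I)$ and $s^2=g^2/(200d)$. By Markov's inequality the instance is admissible with probability at least $0.99$.

Reveal the indices. Each answer gives one linear measurement of $a_{I_t}$. Orthogonalise it against the earlier measurements of the same component. It is then either redundant or equivalent to $\langle a_{I_t},u_t\rangle$ for a known unit vector $u_t$. Given $\theta$ and the past, this number is $\mathcal N(\langle\theta,u_t\rangle,s^2)$. So the posterior of $\theta$ is Gaussian, with covariance
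$$\Sigma=s^2\Big(I+\sum_tu_tu_t^\top\Big)^{-1},\qquad\operatorname{tr}\Sigma\ge\Delta:=\frac{s^2d^2}{d+T}.$$
Under this posterior, $R=\|\theta+\frac32\hat x\|^2$ satisfies $\mathbb ER\ge\Delta$ and $\mathbb ER^2\le3(\mathbb ER)^2$. The Paley–Zygmund inequality gives $\mathbb P(R\ge\Delta/4)\ge3/16$.

With probability at least $0.99$ we also have $\|\bar a-\theta\|^2\le100ds^2/n\le\Delta/16$. Hence, with probability at least $3/16-0.02>1/10$, the instance is admissible and $\|\hat x-x^*\|^2\ge\Delta/36$. Strong convexity gives the result. ∎

## 3.3 Proof of the lower bounds and discussion

*Proof of Theorem 1(c).* Suppose $T\le n\log(1/\eta)/(32\log n)$. Since $\eta\ge1/n$, Theorem 7 applies with $D=1$. It gives an error of at least $c\eta^{1/4}$, which exceeds $\eta$ when $\eta_0$ is small. If instead $T\le c'd/\eta$ for a small $c'$, then Theorem 8 applies and gives an error of at least $c\eta/(\eta+c')>\eta$. The larger of the two bounds is at least half their sum. ∎

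*Proof of Theorem 1(d).* Take $D=\lceil n^{1/3}\rceil$ and $c_b=\min\{1/32,(b-1/3)/16\}$. For $T\le c_bn$, the instance of Theorem 7 has $V$ bounded by an absolute constant. Its error is at least $c\,n^{-1/3-(b-1/3)/2}$, which exceeds $n^{-b}$ for large $n$. ∎

The $n\log(1/\eta)/\log n$ term in (c) uses values whose variance is of the order of the query budget. Some such restriction is needed, since for bounded $V$ and fixed $d,\eta$ the cost of a one-point method does not grow with $n$.

Part (d) shows that the effect persists for bounded $V$. Take $d=\lceil n^{1/3}\rceil$ and $\eta=n^{-2/5}$. The two-point oracle needs $\mathcal O(n^{11/15})$ evaluations. Single values with visible indices need $\mathcal O(n^{13/15})$, by Remark 6. With hidden indices the complexity lies between $cn$ and $Cn\log n$.

# Conclusion and future work

Stored function values can replace the second evaluation of the stochastic zeroth-order oracle, even when samples can be neither repeated nor identified. For Lipschitz Hessians and $d\le n^{1/7}$, in the accuracy range of Theorem 1, the complexity is that of the two-point oracle plus a term of order $n\log(1/\eta)/\log n$.

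Several questions remain open. For merely smooth components our bounds leave a factor $\log(1/\eta)$, and we have not optimised the dependence on the condition number. The algorithms count queries in exact arithmetic. Their smoothing parameter is extremely small, because it has to separate the values of every admissible instance, and the weights $h$ come from a duality argument. The lower bounds also hold for rounded answers, but the precision needed for the upper bounds is not settled. It would also be interesting to treat queries that return the mean over a hidden mini-batch.

# Appendix A. Useful lemmas

**Lemma 9.** *Let $\psi$ have a $\Lambda$-Lipschitz gradient, let $z$ be uniform in an axis-parallel cube of side $\nu$, and let $0<\lambda\le\nu$. For every coordinate $b$,*
$$\mathbb P\big(|\psi(z)|\le\lambda^3,\ |\partial_b\psi(z)|>\lambda\big)\le(4+8\Lambda)\nu .$$

*Proof.* Fix the other coordinates and divide the remaining segment into at most $1+2\Lambda\nu/\lambda$ intervals of length at most $\lambda/(2\Lambda)$. If $|\partial_b\psi|>\lambda$ somewhere in an interval, then $\psi$ is monotone there, with slope at least $\lambda/2$ in absolute value. The part of this interval where $|\psi|\le\lambda^3$ has length at most $4\lambda^2$. Sum and divide by $\nu$. ∎

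**Lemma 10.** *Let $\tau>0$, $\delta\in(0,1]$, $w=\min\{1,\tau/(2\pi)\}$ and $B=\delta^{(w-1)/2}$. There is $h:\{0,1,\dots\}\to[-2B,2B]$ with $h(0)=0$ such that, for every integer $m\ge1$ and $K\sim\mathrm{Poi}(\tau m)$,*
$$|\mathbb Eh(K)-1|\le2\delta^{w/2},\qquad\operatorname{Var}h(K)\le B^2/(\tau m).$$

*Proof.* For a complex polynomial $A$ put
$$N_1=\max_{|x|\le1/2}|A(e^{-\tau(1-x)})|,\qquad N_2=\max_{|\zeta|=1}|A(\zeta)|\ge N_1 .$$
The function $F(\omega)=A(e^{-\tau/2-1/\omega})$ is bounded by $N_2$ for $\operatorname{Re}\omega>0$. It is bounded by $N_1$ for $\operatorname{Re}\omega\ge1/\tau$, because there $|1/\omega-\tau/2|\le\tau/2$. Hadamard's three-lines theorem gives $|F|\le N_1^wN_2^{1-w}$ for $\operatorname{Re}\omega\ge1/(2\pi)$.

This half-plane contains $1/(\pi+iy)$ for $|y|\le\pi$, and the mean of $F(1/(\pi+iy))$ over these $y$ is $A(0)$. Therefore
$$|A(0)|\le N_1^wN_2^{1-w}=(BN_1)^w(\delta^{w/2}N_2)^{1-w}\le BN_1+\delta^{w/2}N_2 .$$
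By the Hahn–Banach and Riesz theorems, there are complex measures $\sigma_1$ on $\{|x|\le1/2\}$ and $\sigma_2$ on the unit circle, of total variation at most $B$ and $\delta^{w/2}$, such that for all polynomials
$$A(0)=\int A(e^{-\tau(1-x)})\,d\sigma_1(x)+\int A(\zeta)\,d\sigma_2(\zeta).$$

Put $r(k)=\operatorname{Re}\int x^k\,d\sigma_1(x)$ and $h(k)=r(0)-r(k)$. Then $|r(k)|\le B2^{-k}$. The choice $A=1$ gives $|r(0)-1|\le\delta^{w/2}$. Since $\mathbb Ex^K=e^{-\tau m(1-x)}$, the choice $A=\zeta^m$ gives $|\mathbb Er(K)|\le\delta^{w/2}$. Finally,
$$\operatorname{Var}h(K)\le B^2\,\mathbb E4^{-K}=B^2e^{-3\tau m/4}\le B^2/(\tau m).\qquad∎$$

**Lemma 11.** *For $\beta>0$ there are real numbers $(a_m)_{m\ge1}$ and $\gamma\ge e^{-2\beta}/96$ with $\sum_mm|a_m|\le1$, $\sum_ma_m=\gamma$ and $a_1\ge\gamma$, such that for all $t>0$,*
$$\sum_{j\ge2}\Big|\sum_m\frac{a_m}m\,\mathrm{Poi}(tm;j)\Big|\le te^{-\beta/t}.$$

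*Proof.* On the unit disc put $E(\zeta)=\exp\big(-\beta\frac{1+\zeta}{1-\zeta}\big)$, so that $|E|\le1$. With $\Gamma=6(\beta+4)^2$, define
$$A(\zeta)=\Gamma^{-1}(1-\zeta)^4E(\zeta)=\gamma-\sum_{m\ge1}a_m\zeta^m .$$
Then $\gamma=e^{-\beta}/\Gamma\ge e^{-2\beta}/96$ and $a_1=(4+2\beta)\gamma\le1/24$. Differentiation gives
$$\Gamma A''=\big(12(1-\zeta)^2+12\beta(1-\zeta)+4\beta^2\big)E,$$
so $|A''|\le2/3$. By Parseval's identity and Cauchy–Schwarz, $\sum_{m\ge2}m|a_m|\le\frac23\cdot\frac{\pi}{\sqrt6}<0.9$. Hence $\sum_mm|a_m|\le1$. Letting $\zeta\uparrow1$ gives $\sum_ma_m=\gamma$.

For $\operatorname{Re}s>0$, the partial fraction expansion of $\coth$ gives
$$\operatorname{Re}\frac{1+e^{-s}}{1-e^{-s}}=\sum_{k\in\mathbb Z}\operatorname{Re}\frac2{s+2\pi ik}\ge\operatorname{Re}\frac2s .$$
For $s=t(1-x)$ and $|x|<1$ the right side is at least $1/t$. Thus $|A(e^{-t(1-x)})|\le e^{-\beta/t}$ on the unit disc. For $j\ge1$, the coefficient of $x^j$ in this function is $-c_j$, where $c_j=\sum_ma_m\mathrm{Poi}(tm;j)$. Parseval's identity gives $\sum_{j\ge1}c_j^2\le e^{-2\beta/t}$. The sum in the statement equals $t\sum_{j\ge2}|c_{j-1}|/j$, and Cauchy–Schwarz finishes the proof. ∎

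**Lemma 12.** *[Barbour and Hall (1984)] The total variation distance between $\mathrm{Bin}(N,p)$ and $\mathrm{Poi}(Np)$ is at most $p$.*
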